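\documentclass[a4paper]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{proposition}[thm]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\PP}{\mathcal P_2(\R^d)}
\newcommand{\T}{\mathscr T}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\tr}{tr}

\title{Fixed Point Sets of Quasi $\alpha$-Firmly Nonexpansive Mappings in Wasserstein Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which subsets of the Wasserstein space over $\R^d$ are fixed point sets of quasi $\alpha$-firmly nonexpansive mappings. Apart from at most one critical value of $\alpha$, a set qualifies if and only if it obeys a cancellation law for barycenters. Unlike in Hilbert spaces, the answer depends on $\alpha$ as soon as $d\ge2$. The measures concentrated on graphs of $L$-Lipschitz curves form a fixed point set exactly for $\alpha>2L^2/(1+L^2)$, whereas closed geodesically convex families of uniformly nondegenerate Gaussians do so for every $\alpha$. As an application, we construct for each $\alpha_0\in(0,1)$ a compact set such that the iterates of all quasi $\alpha$-firmly nonexpansive mappings fixing its points converge narrowly if and only if $\alpha\le\alpha_0$.
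\end{abstract}

\section{Introduction}
A fixed point algorithm encodes the solutions of a problem as the fixed points of a mapping, so one would like to know which sets can be encoded by a given class of mappings. For quasi $\alpha$-firmly nonexpansive mappings in Hilbert spaces, these are the nonempty closed convex sets. The parameter plays no role, because passing from $T$ to $(1-\lambda)\Id+\lambda T$ replaces $\alpha$ by $\lambda\alpha$ and keeps the fixed points, see \cite{BC11}. B\"erd\"ellima and Steidl \cite{BS22} carried this class of mappings over to Wasserstein spaces. They showed that it contains proximal mappings and is stable under compositions with a common fixed point, and they proved narrow convergence of the iterates under a quadratic growth condition. The nonexpansiveness of proximal mappings was recently studied in \cite{DFN26} and established in \cite{CCF26}. To our knowledge, the question which sets arise as fixed point sets has not been considered.

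We answer this question by a duality theorem. The relevant condition on a set $C$ is a cancellation law: if $\mu$ is a barycenter of a population which has the fraction $\alpha$ of its mass in $C$ and the rest at $\mu$ itself, then $\mu$ must belong to $C$. For noncompact sets, approximate barycenters have to be included. Each set has a critical index above which the law holds, and it is a fixed point set for all larger and for no smaller parameters. For compact sets, the mapping can be chosen continuous and with convergent iterates. We compute the index of two families. It equals $2L^2/(1+L^2)$ for the measures on $L$-Lipschitz graphs, $0<L<1$, although they form an isometric copy of a convex cone in a Hilbert space. Hence, for $d\ge2$, different parameters give different classes of fixed point sets, and no general relaxation procedure of any kind can lower $\alpha$ while keeping the fixed points. On the other hand, the index vanishes for closed geodesically convex sets of uniformly nondegenerate Gaussians. Finally, we show that the value of $\alpha$ can decide about convergence, and that every number in $(0,1)$ occurs as a sharp threshold.

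The idea of testing whether a point can be moved closer to all points of a set goes back to Fej\'er's description of the convex hull \cite{Fejer} and was developed in Banach spaces by Beauzamy and Maurey \cite{BM77}. Wasserstein barycenters are due to Agueh and Carlier \cite{AC11}; for convexity along them see also \cite{HLZ24,ZM26}. It is known that the barycenter problem can have critical points which are not minimizers \cite{ABCM16,ZP19}. Such points turn out to be the obstruction to small values of $\alpha$.

The paper is organized in the following way. Section \ref{sec:prelim} collects notation and two auxiliary lemmas. In Section \ref{sec:bary}, we introduce $\alpha$-barycenters and prove the duality formula, from which the description of fixed point sets is derived in Section \ref{sec:fix}. Section \ref{sec:index} deals with Lipschitz graphs and Gaussians. The threshold for convergence is the subject of Section \ref{sec:iter}.

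\section{Preliminaries}\label{sec:prelim}
For the standard facts recalled here we refer to \cite{AGS,Villani}. Let $\PP$ be the space of Borel probability measures on $\R^d$ with finite second moment $m_2(\mu)=\int|x|^2\,d\mu$. For a random vector $X$ we write $\|X\|=(\E|X|^2)^{1/2}$. The \emph{Wasserstein metric} and the \emph{maximal correlation} are
\[
W_2(\mu,\nu)=\min_{X\sim\mu,\,Y\sim\nu}\|X-Y\|,\qquad
M(\mu,\nu)=\max_{X\sim\mu,\,Y\sim\nu}\E\langle X,Y\rangle ,
\]
so that $W_2^2(\mu,\nu)=m_2(\mu)+m_2(\nu)-2M(\mu,\nu)$. A pair $(X,Y)$ attaining these extrema is \emph{optimally coupled}. We use the gluing lemma without further mention and enlarge the probability space when necessary.

Topological notions refer to $W_2$ unless we speak of the \emph{narrow} topology, which is induced by the bounded continuous functions. The function $W_2^2(\cdot,\nu)$ is narrowly lower semicontinuous, has narrowly compact sublevel sets, and is convex with respect to mixtures $(1-t)\rho_0+t\rho_1$. On a compact subset of $\PP$, the second moments are uniformly integrable.

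For $\alpha\in(0,1]$ we set $c_\alpha=(1-\alpha)/\alpha$. Let $\alpha\in(0,1)$. Following \cite{BS22}, we call $\T:\PP\to\PP$ \emph{quasi $\alpha$-firmly nonexpansive} if $\Fix\T\ne\emptyset$ and
\begin{equation}\label{eq:firm}
W_2^2(\T(\mu),\nu)+c_\alpha W_2^2(\T(\mu),\mu)\le W_2^2(\mu,\nu)
\quad\text{for all }\mu\in\PP,\ \nu\in\Fix\T .
\end{equation}
Continuity is not required. By $\mathfrak F_\alpha$ we denote the class of fixed point sets of such mappings. Clearly $\mathfrak F_\alpha\subseteq\mathfrak F_\beta$ for $\alpha\le\beta$. Its members are closed, since $W_2(\T(\mu),\nu_n)\le W_2(\mu,\nu_n)\to0$ if fixed points $\nu_n$ converge to $\mu$.

\begin{lemma}\label{l:corr}
Let $X\in L^2$, and let $(Z_k)$ be bounded in $L^2$ with $Z_k\to0$ almost surely. Then $\E\langle X,Z_k\rangle\to0$, and $M(\law(X+Z_k),\nu)\to M(\law X,\nu)$ uniformly for $\nu$ in compact subsets of $\PP$.
\end{lemma}

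\begin{proof}
We have $\E|Z_k|\to0$ and, for all $Y\in L^2$ and $t>0$,
\[
\E\,|Z_k||Y|\le t\,\E|Z_k|+\|Z_k\|\,\|Y\one_{\{|Y|>t\}}\| .
\]
Thus the left-hand side tends to zero uniformly over all $Y$ whose laws lie in a given compact set, regardless of the coupling with $Z_k$. Both claims follow.
\end{proof}

A sequence $(\mu_n)$ is \emph{Fej\'er monotone} with respect to a nonempty set $C$ if $W_2(\mu_n,\nu)$ is nonincreasing for every $\nu\in C$. Such a sequence is bounded, so it converges narrowly as soon as it has only one narrow cluster point. The next lemma is a form of Opial's argument, cf.\ \cite{NS22} and \cite[Lemma 5.2]{BS22}.

\begin{lemma}\label{l:fejer}
Let $\mu,\mu'$ be narrow cluster points of a sequence which is Fej\'er monotone with respect to $C$. Then $M(\mu,\cdot)-M(\mu',\cdot)$ is constant on $C$. If $\mu,\mu'\in C$, then $\mu=\mu'$.
\end{lemma}

\begin{proof}
For $\nu,\nu'\in C$, the sequence $W_2^2(\mu_n,\nu)-W_2^2(\mu_n,\nu')$ converges, and hence so does $M(\mu_n,\nu)-M(\mu_n,\nu')$. By Skorokhod's representation theorem and Lemma \ref{l:corr}, the limit equals both $M(\mu,\nu)-M(\mu,\nu')$ and $M(\mu',\nu)-M(\mu',\nu')$. For $\nu=\mu$ and $\nu'=\mu'$, this equality reads $W_2^2(\mu,\mu')=0$.
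\end{proof}

\section{$\alpha$-Barycenters}\label{sec:bary}
Let $C\subseteq\PP$ be nonempty, and let $\Delta(C)$ be the set of finitely supported probability measures on $C$. A \emph{barycenter} of $P\in\Delta(C)$ is a minimizer over $\PP$ of
\[
\mathscr F_P(\rho)=\int W_2^2(\rho,\nu)\,dP(\nu).
\]
If $Y_1,\dots,Y_k$ are pairwise optimally coupled, then
\begin{equation}\label{eq:pairwise}
\law\Big(\sum_i\lambda_iY_i\Big)\ \text{ is a barycenter of }\ P=\sum_i\lambda_i\delta_{\law Y_i}.
\end{equation}
Indeed, this measure attains the lower bound $\mathscr F_P\ge\sum_{i<j}\lambda_i\lambda_jW_2^2(\law Y_i,\law Y_j)$. In particular, every point of a geodesic is a barycenter of its endpoints.

For $\alpha\in(0,1]$, we define the nonnegative quantities
\[
e_\alpha(\mu,P)=\mathscr F_P(\mu)-\inf_{\rho\in\PP}\big\{\mathscr F_P(\rho)+c_\alpha W_2^2(\rho,\mu)\big\},
\qquad
e_\alpha(\mu,C)=\inf_{P\in\Delta(C)}e_\alpha(\mu,P).
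\]
Thus $e_\alpha(\mu,P)=0$ means that $\mu$ is a barycenter of $\alpha P+(1-\alpha)\delta_\mu$. For $\alpha<1$, it also means that the proximal point algorithm for $\mathscr F_P$ with step size $1/(2c_\alpha)$ can stall at $\mu$. We call $\mu$ an \emph{$\alpha$-barycenter of $C$} if $e_\alpha(\mu,C)=0$, and we call $C$ \emph{$\alpha$-barycentric} if it contains all its $\alpha$-barycenters. Since $e_\alpha$ is nondecreasing in $\alpha$, this property persists when $\alpha$ is increased.

In a Hilbert space, $e_\alpha(x,P)$ is $\alpha$ times the squared distance from $x$ to the mean of $P$. There the $\alpha$-barycenters form the closed convex hull for every $\alpha$.

The link to \eqref{eq:firm} is provided by the function
\[
D_\alpha(\mu,\rho)=\sup_{\nu\in C}\big\{W_2^2(\rho,\nu)-W_2^2(\mu,\nu)\big\}+c_\alpha W_2^2(\rho,\mu).
\]
It vanishes for $\rho=\mu$ and is convex in $\rho$ with respect to mixtures. This convexity substitutes for the missing convexity of $W_2^2$ along geodesics and permits a minimax argument in the style of Fan \cite{Fan}.

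\begin{proposition}\label{p:dual}
For all nonempty $C\subseteq\PP$, $\mu\in\PP$ and $\alpha\in(0,1]$, we have
\[
\min_{\rho\in\PP}D_\alpha(\mu,\rho)=-e_\alpha(\mu,C).
\]
\end{proposition}

\begin{proof}
Set $e=e_\alpha(\mu,C)$ and $g_\nu(\rho)=W_2^2(\rho,\nu)-W_2^2(\mu,\nu)+c_\alpha W_2^2(\rho,\mu)$. For all $\rho$ and $P$,
\begin{equation}\label{eq:weak}
D_\alpha(\mu,\rho)\ge\int g_\nu(\rho)\,dP(\nu)\ge-e_\alpha(\mu,P),
\end{equation}
so that $D_\alpha(\mu,\rho)\ge-e$. Conversely, let $\nu_1,\dots,\nu_k\in C$ and $t>-e$. The set
\[
\{v\in\R^k:\text{there is }\rho\in\PP\text{ with }g_{\nu_i}(\rho)\le v_i\text{ for all }i\}
\]
is convex. If it were disjoint from $(-\infty,t)^k$, then separation would give a probability vector $\lambda$ with $\sum_i\lambda_ig_{\nu_i}\ge t$ on $\PP$. For $P=\sum_i\lambda_i\delta_{\nu_i}$, this means $e_\alpha(\mu,P)\le-t<e$, which is impossible. Hence the narrowly compact sets $\{g_\nu\le t\}$, where $\nu\in C$ and $t>-e$, have the finite intersection property. Every $\rho$ in their intersection satisfies $D_\alpha(\mu,\rho)\le-e$.
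\end{proof}

\begin{remark}
If $C$ is compact, then $\mu$ is an $\alpha$-barycenter of $C$ if and only if it is a barycenter of $\alpha P+(1-\alpha)\delta_\mu$ for some Borel probability measure $P$ on $C$. Indeed, $e_\alpha(\mu,\cdot)$ is lower semicontinuous on the compact set of these measures, which gives one implication. The other follows from Proposition \ref{p:dual}, since \eqref{eq:weak} holds for every such $P$.
\end{remark}

\section{Fixed point sets}\label{sec:fix}
We can now describe the classes $\mathfrak F_\alpha$. The continuous mapping in the last part is obtained by the usual partition of unity argument from selection theory \cite{Michael}, applied to mixtures.

\begin{thm}\label{th:main}
Let $C\subseteq\PP$ be nonempty and $\alpha\in(0,1)$.
\begin{enumerate}[(i)]
\item If $C\in\mathfrak F_\alpha$, then $C$ is $\beta$-barycentric for every $\beta\in(\alpha,1]$.
\item If $C$ is $\alpha$-barycentric, then $C\in\mathfrak F_\alpha$.
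\item If $C$ is $\alpha$-barycentric and compact, then $C=\Fix\T$ for a continuous quasi $\alpha$-firmly nonexpansive mapping $\T$ such that, for every $\mu_0\in\PP$, the iterates $\mu_{n+1}=\T(\mu_n)$ converge narrowly to an element of $C$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Let $C=\Fix\T$ and $\mu\notin C$. By \eqref{eq:firm},
\[
D_\beta(\mu,\T(\mu))\le-(c_\alpha-c_\beta)W_2^2(\T(\mu),\mu)<0,
\]
and Proposition \ref{p:dual} gives $e_\beta(\mu,C)>0$.

(ii) Let $\T$ be the identity on $C$. For $\mu\notin C$, Proposition \ref{p:dual} allows us to choose $\T(\mu)$ with $D_\alpha(\mu,\T(\mu))<0$. Then $\T(\mu)\ne\mu$. Hence $\Fix\T=C$, and \eqref{eq:firm} holds.

(iii) Write $e(\mu)=e_\alpha(\mu,C)$. The square root of the infimum in the definition of $e_\alpha(\mu,P)$ is $\sqrt{c_\alpha}$-Lipschitz in $\mu$. So $e_\alpha(\cdot,P)$ is continuous, and $e$ is upper semicontinuous. Since $C$ is bounded, $D_\alpha(\cdot,\rho)$ is continuous. Therefore the sets
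\[
U_\rho=\{\mu\notin C:D_\alpha(\mu,\rho)<-e(\mu)/2\},\qquad\rho\in\PP,
\]
are open. By Proposition \ref{p:dual}, they cover $\PP\setminus C$. Choose a locally finite partition of unity $(\chi_j)$ on this set, with $\chi_j$ supported in $U_{\rho_j}$. Put $\T(\mu)=\sum_j\chi_j(\mu)\rho_j$ for $\mu\notin C$ and $\T(\mu)=\mu$ for $\mu\in C$. By convexity,
\begin{equation}\label{eq:gain}
D_\alpha(\mu,\T(\mu))<-e(\mu)/2<0\quad\text{for all }\mu\notin C .
\end{equation}
As in (ii), $\T$ is quasi $\alpha$-firmly nonexpansive with $\Fix\T=C$. It is continuous outside $C$ by construction, and at the points of $C$ by \eqref{eq:firm}.

The iterates are Fej\'er monotone with respect to $C$, and \eqref{eq:gain} yields $\sum_ne(\mu_n)<\infty$. Let $\mu_{n_k}\to\mu$ narrowly. By Skorokhod's theorem, we can write $\mu_{n_k}=\law(X+Z_k)$ with $X\sim\mu$ and $Z_k$ as in Lemma \ref{l:corr}. Given $\rho$, let $R\sim\rho$ be optimally coupled with $X$, and set $\sigma_k=\law(R+Z_k)$. Then $W_2(\sigma_k,\mu_{n_k})\le W_2(\rho,\mu)$. Moreover, Lemma \ref{l:corr} shows that
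\[
m_2(\sigma_k)-m_2(\mu_{n_k})\to m_2(\rho)-m_2(\mu),\qquad
M(\sigma_k,\nu)-M(\mu_{n_k},\nu)\to M(\rho,\nu)-M(\mu,\nu),
\]
uniformly in $\nu\in C$. Consequently,
\[
D_\alpha(\mu,\rho)\ge\limsup_{k\to\infty}D_\alpha(\mu_{n_k},\sigma_k)\ge-\lim_{k\to\infty}e(\mu_{n_k})=0 .
\]
Since $\rho$ was arbitrary, we get $e(\mu)=0$, i.e., $\mu\in C$. Lemma \ref{l:fejer} finishes the proof.
\end{proof}

We define the \emph{critical index} of $C$ by
\[
\alpha_*(C)=\inf\{\alpha\in(0,1]:C\text{ is }\alpha\text{-barycentric}\},\qquad\inf\emptyset=1 .
\]
The first two parts of the theorem can then be summarized as follows.

\begin{corollary}\label{c:index}
Let $\alpha\in(0,1)$. A nonempty set $C\subseteq\PP$ belongs to $\mathfrak F_\alpha$ if $\alpha>\alpha_*(C)$, and it does not if $\alpha<\alpha_*(C)$.
\end{corollary}

The corollary makes no statement on the single value $\alpha=\alpha_*(C)$. For the sets considered below, this value will be decided as well.

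\section{The critical index of two families}\label{sec:index}
\subsection{Measures on Lipschitz graphs}
Write $x=(x^1,x^\perp)\in\R\times\R^{d-1}$, and let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis. For $L>0$, let $\mathcal G_L$ consist of all measures in $\PP$ which are concentrated on the graph of some $L$-Lipschitz map $\R\to\R^{d-1}$. We set
\[
\Gamma_L=\{x\in\R^d:|x^\perp|\le Lx^1\},\qquad\alpha_L=\frac{2L^2}{1+L^2}.
\]
A measure belongs to $\mathcal G_L$ if and only if $x-x'\in\Gamma_L\cup(-\Gamma_L)$ for all $x,x'$ in its support. Two vectors of $\Gamma_L$ enclose an angle of at most $2\arctan L$, so that
\begin{equation}\label{eq:angle}
\langle x,y\rangle\ge(1-\alpha_L)|x||y|\quad\text{for all }x,y\in\Gamma_L .
\end{equation}
Let $Q_L$ be the closed convex cone of all $q\in L^2((0,1);\R^d)$ with $q(t)-q(s)\in\Gamma_L$ for almost all $s<t$. We regard its elements as random vectors on $(0,1)$.

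\begin{lemma}\label{l:flat}
For $0<L<1$, the map $q\mapsto\law q$ is an isometry from $Q_L$ onto $\mathcal G_L$.
\end{lemma}

\begin{proof}
Clearly $\law q\in\mathcal G_L$. A measure on the graph of $f$ is the law of $(u,f\circ u)\in Q_L$, where $u$ is the quantile function of its first marginal. Next, let $(X,Y)$ be an optimal coupling of $\law q$ and $\law q'$. Any two points of its support satisfy $\langle x-x',y-y'\rangle\ge0$. By \eqref{eq:angle} and $\alpha_L<1$, the differences $x-x'$ and $y-y'$ cannot be nonzero vectors in opposite cones. Hence $X^1$ and $Y^1$ are comonotone. As they determine $X$ and $Y$, the pair $(X,Y)$ has the same law as $(q,q')$.
\end{proof}

The upper bound for the index rests on exchanging points between two independent samples, a quantitative use of two-point cyclical monotonicity.

\begin{proposition}\label{p:upper}
Let $0<L<1$, and let $K\subseteq Q_L$ be nonempty, closed and convex. Then $C=\{\law q:q\in K\}$ is $\alpha$-barycentric for every $\alpha\in(\alpha_L,1]$.
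\end{proposition}

\begin{proof}
Let $e_\alpha(\mu,C)=0$. First, we show that $\mu\in\mathcal G_L$. Take $P=\sum_i\lambda_i\delta_{\nu_i}\in\Delta(C)$ and $X\sim\mu$, and let each $Y_i\sim\nu_i$ be optimally coupled with $X$. With $Y=\sum_i\lambda_iY_i$ and $\sigma=\sum_i\lambda_im_2(\nu_i)$, we have
\[
\mathscr F_P(\mu)=\|X-Y\|^2+\sigma-\|Y\|^2 .
\]
Let $(\tilde X,(\tilde Y_i)_i)$ be any system with the same marginals, and $\tilde Y=\sum_i\lambda_i\tilde Y_i$. Then the measure $\rho=\law((1-\alpha)\tilde X+\alpha\tilde Y)$ satisfies
\[
\mathscr F_P(\rho)+c_\alpha W_2^2(\rho,\mu)\le(1-\alpha)\|\tilde X-\tilde Y\|^2+\sigma-\|\tilde Y\|^2 .
\]
Setting $a=\|X-Y\|$, we obtain
\begin{equation}\label{eq:recouple}
e_\alpha(\mu,P)\ge a^2-(1-\alpha)\|\tilde X-\tilde Y\|^2+\|\tilde Y\|^2-\|Y\|^2 .
\end{equation}
For the original system, this gives $e_\alpha(\mu,P)\ge\alpha a^2$.

Now let $(X',(Y_i')_i)$ be an independent copy of $(X,(Y_i)_i)$, and $Y'=\sum_i\lambda_iY_i'$. For each outcome, divide the indices into those with $Y_i-Y_i'\in\Gamma_L$ and the remaining ones, for which $Y_i-Y_i'\in-\Gamma_L$. Sum $\lambda_i(Y_i-Y_i')$ over each group, and name the two sums $r$ and $s$ in such a way that $|r|\le|s|$. Then $Y-Y'=r+s$, and \eqref{eq:angle} gives $-\langle r,s\rangle\ge(1-\alpha_L)|r|^2$. Exchange $Y_i$ and $Y_i'$ for all indices in the group of $r$. This turns $Y$ into $Y-r$ and $Y'$ into $Y'+r$. Let $(\tilde X,(\tilde Y_i)_i)$ be one of the two resulting systems, selected by an independent fair coin. It has the required marginals, and with $b=\|r\|$ we get
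\[
\|\tilde X-\tilde Y\|\le a+b,\qquad
\|\tilde Y\|^2-\|Y\|^2=\E\big[|r|^2-\langle r,Y-Y'\rangle\big]=-\E\langle r,s\rangle\ge(1-\alpha_L)b^2 .
\]
Thus \eqref{eq:recouple} implies $e_\alpha(\mu,P)\ge(\alpha-\alpha_L)b^2-2ab$.

Along a sequence of measures $P$ with $e_\alpha(\mu,P)\to0$, our two estimates give first $a\to0$ and then $b\to0$. Since $s\in\Gamma_L\cup(-\Gamma_L)$ and $\|X-X'-s\|\le2a+b$, while the law of $X-X'$ does not depend on $P$, we conclude that $X-X'\in\Gamma_L\cup(-\Gamma_L)$ almost surely. Hence $\mu=\law q$ for some $q\in Q_L$.

Finally, let $\bar q$ be the projection of $q$ onto $K$, and $q_\alpha=(1-\alpha)q+\alpha\bar q\in Q_L$. Then
\[
\|q_\alpha-k\|^2\le\|q-k\|^2-\alpha(2-\alpha)\|q-\bar q\|^2\quad\text{for all }k\in K .
\]
By Proposition \ref{p:dual} and Lemma \ref{l:flat}, it follows that $0\le D_\alpha(\mu,\law q_\alpha)\le-\alpha\|q-\bar q\|^2$. Therefore $q\in K$ and $\mu\in C$.
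\end{proof}

\begin{remark}
For $d=1$, we have $\mathcal G_L=\mathcal P_2(\R)$ for every $L$. Letting $L\to0$, we recover that each $\mathfrak F_\alpha$ consists of the nonempty closed geodesically convex sets.
\end{remark}

For the lower bound, we show that three fixed points can enforce a fourth one.

\begin{lemma}\label{l:forced}
Let $\T$ be quasi $\alpha$-firmly nonexpansive, and let $a,b\in\R^d$ be unit vectors with $\langle a,b\rangle=1-\alpha$. Let $S$ be a real random variable taking at most two values. If $\T$ fixes $\delta_0$, $\law(2Sa)$ and $\law(-2Sb)$, then it also fixes $\mu=\law(Sw)$, where $w=(a-b)/2$.
\end{lemma}

\begin{proof}
Let $R\sim\T(\mu)$. Choose copies $S_0,S_1,S_2$ of $S$ such that each of $S_0w$, $2S_1a$ and $-2S_2b$ is optimally coupled with $R$. Put $X=S_0w$, $Y=(S_1a-S_2b)/2$ and
\[
A=\|R\|^2+c_\alpha\|R-X\|^2-\|X\|^2,\qquad B=\E\langle R,Y\rangle-\|X\|^2 .
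\]
Inequality \eqref{eq:firm} for $\delta_0$ says that $A\le0$. Averaging \eqref{eq:firm} over the other two fixed points gives
\begin{align*}
\|R\|^2-4\E\langle R,Y\rangle+4\E S^2+c_\alpha\|R-X\|^2
&\le\tfrac12\|Sw-2Sa\|^2+\tfrac12\|Sw+2Sb\|^2\\
&=4\E S^2-3\|X\|^2 ,
\end{align*}
that is, $A-4B\le0$. Completing the square, with $R_*=(1-\alpha)X+\alpha Y$, we find
\begin{equation}\label{eq:square}
A-2B=\tfrac1\alpha\|R-R_*\|^2+(1-\alpha)\|X-Y\|^2-\big(\|Y\|^2-\|X\|^2\big).
\end{equation}
Further, $2(X-Y)=(S_0-S_1)a-(S_0-S_2)b$. Whenever $S_1\ne S_2$, the value $S_0$ agrees with one of them, and then $2|X-Y|=|S_1-S_2|$. Hence
\[
\|Y\|^2-\|X\|^2=\tfrac{1-\alpha}4\,\E(S_1-S_2)^2\le(1-\alpha)\|X-Y\|^2 ,
\]
so that $A-2B\ge\frac1\alpha\|R-R_*\|^2$. But $A-2B$ is the mean of the nonpositive numbers $A$ and $A-4B$. Therefore $A=B=0$ and $R=R_*$. Inserting $R=R_*$ into the definition of $A$ gives $0=\alpha(\|Y\|^2-\|X\|^2)$. Now \eqref{eq:square} yields $X=Y$, and thus $R=X$.
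\end{proof}

\begin{thm}\label{th:graphs}
Let $d\ge2$, $L>0$ and $\alpha\in(0,1)$. Then $\mathcal G_L$ is the fixed point set of a quasi $\alpha$-firmly nonexpansive mapping if and only if
\[
\alpha>\frac{2L^2}{1+L^2}.
\]
\end{thm}

\begin{proof}
If $\alpha>\alpha_L$, then $L<1$, and we apply Proposition \ref{p:upper} with $K=Q_L$ and Theorem \ref{th:main}(ii). Let $\alpha\le\alpha_L$. For a unit vector $v\perp\mathbf e_1$, consider
\begin{equation}\label{eq:ab}
a=\sqrt{1-\alpha/2}\;\mathbf e_1+\sqrt{\alpha/2}\;v,\qquad
b=\sqrt{1-\alpha/2}\;\mathbf e_1-\sqrt{\alpha/2}\;v .
\end{equation}
These are unit vectors with $\langle a,b\rangle=1-\alpha$, and they lie in $\Gamma_L$ because $\alpha\le\alpha_L$. Let $S$ take exactly two values. Then $\delta_0$, $\law(2Sa)$ and $\law(-2Sb)$ belong to $\mathcal G_L$. By Lemma \ref{l:forced}, a quasi $\alpha$-firmly nonexpansive mapping fixing them also fixes $\law(\sqrt{\alpha/2}\,Sv)$, which is not in $\mathcal G_L$.
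\end{proof}

\begin{corollary}
Let $d\ge2$ and $0<\alpha<\beta<1$. Then there is a continuous quasi $\beta$-firmly nonexpansive mapping whose fixed point set is compact and does not belong to $\mathfrak F_\alpha$. In particular, $\mathfrak F_\alpha\subsetneq\mathfrak F_\beta$.
\end{corollary}

\begin{proof}
Choose $L$ with $\alpha_L=\alpha$ and $K=\{q\in Q_L:|q|\le1\}$. The corresponding set $C$ is a closed set of measures on the unit ball, hence compact. Proposition \ref{p:upper} and Theorem \ref{th:main}(iii) provide the mapping. The previous proof with $|S|\le1/2$ shows that $C\notin\mathfrak F_\alpha$.
\end{proof}

\subsection{Gaussian measures}
Generalized geodesics between Gaussians typically leave the class of Gaussians when the base is not Gaussian. So the following sets are in general not covered by the theory of proximal mappings. Nevertheless, their index vanishes. The proof combines Proposition \ref{p:dual} with several known tools, namely the variance inequality of \cite{CMRS20}, Gelbrich's bound \cite{Gelbrich} and Tanaka's convolution inequality \cite{Tanaka}, whose short proofs we include. For singular measures we use the heat flow, as done for barycenters in \cite{HLZ24}.

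\begin{thm}\label{th:gauss}
Let $\varepsilon>0$, and let $C$ be a nonempty set of Gaussian measures on $\R^d$ whose covariance matrices are bounded below by $\varepsilon I$. Then the following are equivalent:
\begin{enumerate}[(i)]
\item $C$ is closed and contains the geodesic between any two of its elements;
\item $C\in\mathfrak F_\alpha$ for some $\alpha\in(0,1)$;
\item $C\in\mathfrak F_\alpha$ for every $\alpha\in(0,1)$.
\end{enumerate}
\end{thm}

\begin{proof}
Clearly (iii) implies (ii), and (ii) implies (i) by Theorem \ref{th:main}(i) and \eqref{eq:pairwise}. Assume (i), let $\alpha\in(0,1)$, and let $\mu$ have distance $\delta>0$ from $C$. By Proposition \ref{p:dual} and Theorem \ref{th:main}(ii), it suffices to show that $D_\alpha(\mu,\cdot)$ takes a negative value.

First, we bound $e_1(\mu,C)$ from below. Let $P=\sum_i\lambda_i\delta_{\nu_i}\in\Delta(C)$. Closed bounded sets of Gaussians are compact, so $\mathscr F_P$ attains its minimum over $C$ at some $\gamma$. Denote the covariances of $\gamma$ and $\nu_i$ by $\Sigma$ and $\Sigma_i$. The optimal map from $\gamma$ to $\nu_i$ is the gradient of a quadratic function $\varphi_i$, whose positive definite Hessian $A_i$ satisfies $A_i\Sigma A_i=\Sigma_i$. Testing with eigenvectors of $A_i$ gives $A_i\succeq sI$, where $s=(\varepsilon/\tr\Sigma)^{1/2}$. Put $v_i=\nabla\varphi_i-\Id$ and $\bar v=\sum_i\lambda_iv_i$. Since $(\Id+tv_j)_\#\gamma\in C$ for $t\in[0,1]$, minimality yields
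\[
\sum_i\lambda_i\|v_i\|_{L^2(\gamma)}^2\le\sum_i\lambda_i\|v_i-tv_j\|_{L^2(\gamma)}^2 .
\]
Thus $\langle\bar v,v_j\rangle_{L^2(\gamma)}\le0$ for all $j$, and so $\bar v=0$. After adding constants, we have $\sum_i\lambda_i\varphi_i(x)=|x|^2/2$. Let $X\sim\mu$, and choose $Z_i\sim\gamma$ such that $\nabla\varphi_i(Z_i)$ is optimally coupled with $X$. We take expectations in
\[
\varphi_i(X)\ge\varphi_i(Z_i)+\langle\nabla\varphi_i(Z_i),X-Z_i\rangle+\tfrac s2|X-Z_i|^2
\]
and sum with the weights $\lambda_i$. Using $\sqrt{\tr\Sigma}\le\sqrt{m_2(\mu)}+W_2(\mu,\gamma)$, we arrive at
\[
\mathscr F_P(\mu)-\mathscr F_P(\gamma)\ge s\,W_2^2(\mu,\gamma)\ge\eta,\qquad
\eta=\frac{\sqrt\varepsilon\,\delta^2}{\delta+\sqrt{m_2(\mu)}} .
\]
Hence $e_1(\mu,C)\ge\eta$, and Proposition \ref{p:dual} provides $\rho$ with
\begin{equation}\label{eq:closer}
W_2^2(\rho,\nu)\le W_2^2(\mu,\nu)-\eta\quad\text{for all }\nu\in C .
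\end{equation}
Replacing an optimal plan between $\rho$ and $\nu$ by the Gaussian with the same mean and covariance changes neither its cost nor its second marginal. So we may assume that $\rho$ is a possibly degenerate Gaussian.

Next, suppose that $\mu$ has a density $f$. Let $X\sim\mu$ and $Z\sim\rho$ be independent. Writing $X^\circ=X-\E X$, we set
\[
\rho_t=\law\big((1-t)\E X+t\,\E Z+\sqrt{1-t}\,X^\circ+\sqrt t\,Z^\circ\big),\qquad t\in(0,1).
\]
For $\nu\in C$, take independent optimal pairs $(X,Y_1)$ and $(Z,Y_2)$ with $Y_1,Y_2\sim\nu$. As $\nu$ is Gaussian, it is also the law of $\E Y_1+\sqrt{1-t}\,Y_1^\circ+\sqrt t\,Y_2^\circ$. This coupling and \eqref{eq:closer} show that
\[
W_2^2(\rho_t,\nu)\le(1-t)W_2^2(\mu,\nu)+tW_2^2(\rho,\nu)\le W_2^2(\mu,\nu)-t\eta .
\]
Thus $D_\alpha(\mu,\rho_t)<0$ for small $t$, provided that $W_2^2(\rho_t,\mu)=o(t)$. To verify this, note that $\rho_t$ has distance $O(t)$ from $\sigma_t=\law(X+\sqrt tZ^\circ)$. Let $\zeta=\law Z^\circ$. The image of $f(x)\,dx\,d\zeta(z)$ under $(x,z)\mapsto(x,x+\sqrt tz)$ is a plan between $\mu$ and $\sigma_t$. Its part coming from the density $\min\{f(x),f(x+\sqrt tz)\}$ has two equal marginals, because $\zeta$ is symmetric. Replacing this part by a diagonal plan, we obtain
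\[
W_2^2(\sigma_t,\mu)\le t\int|z|^2\,\|f-f(\cdot+\sqrt tz)\|_{L^1}\,d\zeta(z)=o(t)
\]
by dominated convergence.

Finally, suppose that $\mu$ has no density. Let $\Ent$ be the entropy, given by $\int f\log f\,dx$ for measures with density $f$ and by $+\infty$ otherwise. It is lower semicontinuous, and the heat flow $\mu_t=\mu*N(0,2tI)$ satisfies the integrated evolution variational inequality
\[
W_2^2(\mu_t,\nu)-W_2^2(\mu,\nu)\le2t\big(\Ent(\nu)-\Ent(\mu_t)\big),\qquad\nu\in\PP,\ t>0,
\]
see \cite[\S11.2]{AGS}. We have $\Ent\le-\frac d2\log(2\pi\mathrm e\,\varepsilon)$ on $C$, whereas $\Ent(\mu_t)\to+\infty$ as $t\to0$. Since $W_2^2(\mu_t,\mu)\le2dt$, it follows that $D_\alpha(\mu,\mu_t)<0$ for small $t$.
\end{proof}

\section{A threshold for the convergence of fixed point iterations}\label{sec:iter}
By Lemma \ref{l:forced}, a small value of $\alpha$ creates additional fixed points, and the iterates are Fej\'er monotone with respect to these as well. We now show that this can enforce convergence without nonexpansiveness or the quadratic growth condition of \cite[Theorem 5.5]{BS22}.

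Let $d\ge2$ and $\alpha_0\in(0,1)$. Choose $L\in(0,1)$ with $\alpha_L=\alpha_0$, and put
\begin{equation}\label{eq:C}
K=\big\{q\in Q_L:|q|\le1,\ q^\perp\text{ is constant on }(\tfrac13,\tfrac23)\big\},\qquad
C=\{\law q:q\in K\}.
\end{equation}
The set $K$ is closed and convex. By Lemma \ref{l:flat}, $C$ is a closed set of measures on the unit ball, and therefore compact.

\begin{thm}\label{th:threshold}
Let $C$ be given by \eqref{eq:C}, and let $\alpha\in(0,1)$.
\begin{enumerate}[(i)]
\item Let $\alpha\le\alpha_0$, and let $\T_0,\T_1,\dots$ be any quasi $\alpha$-firmly nonexpansive mappings with $C\subseteq\Fix\T_n$. Then the iterates $\mu_{n+1}=\T_n(\mu_n)$ converge narrowly for every $\mu_0\in\PP$.
\item Let $\alpha>\alpha_0$. Then there is a continuous quasi $\alpha$-firmly nonexpansive mapping $\T$ with $\Fix\T=C$ whose iterates, for some initial measure, do not converge narrowly.
\end{enumerate}
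\end{thm}

\begin{proof}
(i) Let $C'=\bigcap_n\Fix\T_n$. By Theorem \ref{th:main}(i), this set contains all barycenters of each $P\in\Delta(C')$. Call a random vector $Y$ \emph{admissible} if $\law(\varepsilon Y)\in C'$ for all sufficiently small $\varepsilon>0$. By \eqref{eq:pairwise}, positive combinations of pairwise optimally coupled admissible vectors are admissible. We use this to produce admissible vectors in three stages. Throughout, $Y$ and $Z$ take finitely many values.

First, $Z\mathbf e_1$ is admissible for every real $Z$, by the definition of $C$. Further, $\one_Av$ is admissible for every unit vector $v\perp\mathbf e_1$ and every event $A$ with $\Prob(A)\le1/3$. Indeed, take $a,b$ from \eqref{eq:ab} and $S=\varepsilon\one_A$ with $\varepsilon\le1/2$. The elements of $Q_L$ representing $\law(2Sa)$ and $\law(-2Sb)$ vanish on $(1/3,2/3)$. So these measures lie in $C$, as does $\delta_0$, and Lemma \ref{l:forced} applies to each $\T_n$.

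Second, $Y$ is admissible whenever $\Prob(Y^\perp\ne0)\le1/3$. To see this, let $Z$ be its $j$th coordinate, $j\ge2$. It is a positive combination of variables $\one_{\{Z>s\}}$ and $-\one_{\{Z<-s\}}$ with $s\ge0$. These are nondecreasing functions of $Z$, hence pairwise optimally coupled. Thus $Z\mathbf e_j$ is admissible. Every coupling of measures on two orthogonal axes is optimal, so we can add up the coordinates.

Third, let $|Y|\le R$ with $R>0$, and let $V$ be uniformly distributed on $\{1,2,3\}$ and coupled with $Y$ in any way. Set $N=9R$. By the second stage, the vectors $Y_j=NV\mathbf e_1+\one_{\{V=j\}}Y$, $j=1,2,3$, are admissible. They are also pairwise optimally coupled. Indeed, for $j\ne k$, every coupling of their laws is of the form $(Y_j,Y_k')$, where $Y_k'$ is built from a copy $(V',Y')$ of $(V,Y)$. With $p=\Prob(V\ne V')$, we have $\E[VV']\le\E V^2-p/2$, and expanding the inner product gives
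\[
\E\langle Y_j,Y_k'\rangle\le\E\langle Y_j,Y_k\rangle-p\big(\tfrac12N^2-4NR-R^2\big)\le\E\langle Y_j,Y_k\rangle .
\]
Consequently, $Y_1+Y_2+Y_3=3NV\mathbf e_1+Y$ is admissible.

Now let $\mu,\mu'$ be narrow cluster points of the iterates, which are Fej\'er monotone with respect to $C'$. Since $\delta_0\in C'$, Lemma \ref{l:fejer} shows that $M(\mu,\cdot)=M(\mu',\cdot)$ on $C'$. By homogeneity, the same holds at the law of every admissible vector. Let $\nu$ be finitely supported and $X\sim\mu$. Choose $Y\sim\nu$ and $V$ as above such that both $Y$ and $V\mathbf e_1$ are optimally coupled with $X$. For $\omega=\law(3NV\mathbf e_1)$ and $\sigma=\law(3NV\mathbf e_1+Y)$, we get
\[
M(\mu,\omega)+M(\mu,\nu)\le M(\mu,\sigma)=M(\mu',\sigma)\le M(\mu',\omega)+M(\mu',\nu).
\]
As $M(\mu,\omega)=M(\mu',\omega)$, this gives $M(\mu,\nu)\le M(\mu',\nu)$. By symmetry and density, equality holds for all $\nu\in\PP$. Taking $\nu=\mu$ and $\nu=\mu'$, we obtain $W_2(\mu,\mu')=0$.

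(ii) We construct the orbit first. Choose nonzero $\phi,\psi\in C_c^\infty(1/3,2/3)$ with mean zero and $|\phi'|+|\psi'|\le L$, which are orthogonal and of equal norm in $L^2$. For $n\ge1$, let $s_n(t)=\sqrt{2n+1}\,t^n$. Then $\|s_n\|_{L^2}=1$ and $s_n\to0$ pointwise on $(0,1)$, and a direct computation gives
\[
\|s_{n+1}-s_n\|_{L^2}=O(n^{-1}),\qquad\|s_{n+1}-s_n\|_{L^1}=O(n^{-3/2}).
\]
With $r_n=4(1+n^{-1/4})$, define elements of $Q_L$ by
\[
x_\theta(t)=t\,\mathbf e_1+\big(\phi(t)\cos\theta+\psi(t)\sin\theta\big)\mathbf e_2,\qquad
y_n=x_{\log n}+s_n\mathbf e_1,\qquad q_n=r_ny_n ,
\]
and put $\mu_n=\law q_n$. The functions $\phi\mathbf e_2$ and $\psi\mathbf e_2$ are orthogonal to $K$, and $\|x_\theta\|$ does not depend on $\theta$. Therefore $\|y_n\|^2$ and $\langle y_n,k\rangle$ change by $O(n^{-3/2})$ from $n$ to $n+1$, uniformly in $k\in K$. Since $\|y_n\|\ge1/\sqrt3$ and $\|k\|\le1$, we obtain
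\begin{align*}
\|q_n-k\|^2-\|q_{n+1}-k\|^2
&=(r_n-r_{n+1})\big((r_n+r_{n+1})\|y_n\|^2-2\langle y_n,k\rangle\big)+O(n^{-3/2})\\
&\ge r_n-r_{n+1}-O(n^{-3/2}).
\end{align*}
Here $r_n-r_{n+1}$ is of exact order $n^{-5/4}$, while $\|q_{n+1}-q_n\|^2=O(n^{-2})$. By Lemma \ref{l:flat}, there is $n_0$ with $D_\alpha(\mu_n,\mu_{n+1})<0$ for all $n\ge n_0$. In particular, these $\mu_n$ are distinct. They lie outside $C$, because $\|q_n\|>1$.

We have $q_n-4x_{\log n}\to0$ pointwise, and the norm of this difference tends to $4$. Hence $(q_n)$ has no convergent subsequence in $L^2$, and $(\mu_n)$ has no cluster point with respect to $W_2$. On the other hand, each of the distinct measures $\law(4x_\theta)$, $\theta\in[0,2\pi)$, is a narrow cluster point.

By Proposition \ref{p:upper}, $C$ is $\alpha$-barycentric. Let $\mathscr S$ be the mapping constructed in Theorem \ref{th:main}(iii). For $n\ge n_0$, choose disjoint balls $B_n$ around $\mu_n$ which do not meet $C$, whose radii tend to zero, and on which $D_\alpha(\cdot,\mu_{n+1})<0$. This family is locally finite. Let $\chi_n:\PP\to[0,1]$ be continuous and supported in $B_n$, with $\chi_n(\mu_n)=1$. Define
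\[
\T(\mu)=(1-\chi_n(\mu))\,\mathscr S(\mu)+\chi_n(\mu)\,\mu_{n+1}\quad\text{for }\mu\in B_n,
\]
and $\T=\mathscr S$ elsewhere. Then $\T$ is continuous. By \eqref{eq:gain} and convexity, $D_\alpha(\mu,\T(\mu))<0$ for all $\mu\notin C$. So $\T$ is quasi $\alpha$-firmly nonexpansive with $\Fix\T=C$, and $(\mu_n)_{n\ge n_0}$ is one of its orbits.
\end{proof}

\begin{remark}
Part (i) does not assert that the limit $\mu$ is a fixed point. However, it is fixed by every nonexpansive mapping $\T$ which occurs infinitely often among the $\T_n$, in whatever order they are applied. Along the corresponding indices, \eqref{eq:firm} gives $W_2(\mu_n,\T(\mu_n))\to0$, so that $\liminf W_2(\mu_n,\T(\mu))\le\liminf W_2(\mu_n,\mu)$. By Opial's property \cite[Theorem 5.1]{NS22}, the narrow limit of a bounded sequence is the unique minimizer of $\liminf W_2(\mu_n,\cdot)$. Hence $\T(\mu)=\mu$.
\end{remark}

\end{document}
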